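# Perturbations of multilevel leader–follower problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$-stage games of perfect information with complete metric action spaces, bounded uniformly continuous payoffs and uniformly continuous closed-valued constraints. Supinf and Stackelberg problems are the case $n=2$. We prove a variational principle: any prescribed $\varepsilon$-equilibrium play becomes the unique solution of a well-posed game once each mover receives a suitable continuous bonus, of size at most $2^{n+1}\varepsilon$, depending on the moves made so far. Outside a $\sigma$-porous set of such perturbations the game is well-posed and, if the action spaces are separable, it has an exact pure subgame perfect equilibrium. No compactness is assumed. A Baire category version holds for infinitely many stages and finitely many players. We also determine exactly on which moves the bonuses must depend to give generic well-posedness for all $n$-stage games of this class. Bonuses depending only on the mover's own action suffice for two levels, but not for three. For a merely continuous objective, the solvable separable perturbations of a supinf problem can be meager in a ball.

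**Mathematics Subject Classification (2020):** 90C47, 90C48, 91A18, 91A65, 49K40

**Keywords:** Multilevel Stackelberg problem, Subgame perfect equilibrium, Variational principles in optimization, Well-posedness, Porosity.

## 1 Introduction

We consider a game in which $n$ moves are made in succession, each with full knowledge of the earlier ones. The $t$-th move belongs to a complete metric space $X_t$ and is restricted by a set-valued mapping $K_t:H_{t-1}\rightrightarrows X_t$, where the sets of *histories* are
$$H_0=\{\emptyset\},\qquad H_t=\{(h,x):h\in H_{t-1},\ x\in K_th\}.$$
For $h\in H_{t-1}$ put $N(h)=\{(h,x):x\in K_th\}$. The elements of $Z:=H_n$ are the *plays*, and $z|t$ denotes the first $t$ moves of $z$. The player who makes the $t$-th move maximizes a function $f_t$ of the play. One player may move several times, in which case the corresponding functions coincide. We identify the game with $f=(f_1,\dots,f_n)$.

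A *profile* $\sigma$ chooses an element of $N(h)$ at every nonterminal history $h$. Let $z_\sigma(h)$ be the play obtained by following $\sigma$ from $h$. The profile is an *$\varepsilon$-equilibrium* if
$$f_t(z_\sigma(k))\le f_t(z_\sigma(h))+\varepsilon\qquad\text{for all } t,\ h\in H_{t-1},\ k\in N(h).$$
An *exact equilibrium* ($\varepsilon=0$) is a pure subgame perfect equilibrium, written in its one-deviation form. A *solution* of the game is a play which, for every $\varepsilon>0$, is the play $z_\sigma(\emptyset)$ of some $\varepsilon$-equilibrium.

For $n=2$ and $f_1=-f_2=\varphi$ we recover the supinf problem
$$(P)\qquad \sup_{x\in X}\inf_{y\in Kx}\varphi(x,y).$$
Gaumont, Kamburova and Revalski [5], extending [11], showed under semicontinuity assumptions that every approximate solution of (P) becomes a solution after a small perturbation $q(x)+p(y)$. Solvable perturbations are therefore dense. Generic well-posedness was obtained by Kenderov and Lucchetti [10] for perturbations of the zero function by functions of both variables. It was recently obtained in [6] for separable perturbations of a continuous objective, when $K$ is continuous and compact-valued and its graph contains a dense completely metrizable subspace.

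The motivation given in [5, 6] is the Stackelberg problem, in which the follower has an objective of her own. Those results do not cover it in general, because the best-reply mapping need not be lower semicontinuous. With more levels the difficulty grows, since every player faces a discontinuous reaction of the later ones.

In game theory, a finite game without ties has a unique subgame perfect equilibrium, by backward induction [12]. For compact action spaces and continuous data, existence is due to Harris [7] and to Hellwig and Leininger [9]; see [8] for later developments. Generic properties of leadership in mixed extensions of bimatrix games are studied in [15, 1]. Without compactness an equilibrium may not exist. Moreover, on connected action spaces ties cannot always be removed by a small perturbation (see the proof of Theorem 4), so the argument for finite games is unavailable.

Our aim is a variational principle for the general game. To state it, call a play *$\varepsilon$-optimizing* if each of its moves is prescribed by some $\varepsilon$-equilibrium of the subgame in which that move is made. Different movers may rely on different equilibria. The game is *well-posed* if the diameter of the set of $\varepsilon$-optimizing plays tends to $0$ with $\varepsilon$. For (P) this is the notion used in [10, 5].

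For bounded uniformly continuous payoffs and uniformly continuous closed-valued constraints, we prove the following.

1. Every $\varepsilon$-equilibrium play is the unique solution of a well-posed game at distance $O(\varepsilon)$ from the given one, the constant depending only on $n$ (Theorem 1).
2. Outside a $\sigma$-porous set of history-dependent perturbations the game is well-posed. If the action spaces are separable, it also has an exact equilibrium (Theorem 2). The same holds for a residual set of games with infinitely many stages and finitely many players (Theorem 3).
3. Generic well-posedness holds for all $n$-stage games if and only if the first bonus may depend on the first move and the $t$-th bonus may depend on the moves $2,\dots,t$ (Theorem 4). For $n=2$ these are precisely the separable perturbations of [5].

Example 1 shows that the dense principle of [5] is not a generic one under its own assumptions. Throughout, perturbations are measured in the uniform norm, strategies are pure, and there are no chance moves.

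Two ingredients of the proofs are classical: perturbation by bumps, with the resulting category and porosity arguments [2, 3], and the description of equilibrium plays by punishing continuations [7]. The main new step is Lemma 3, which enforces an arbitrary, possibly nowhere continuous, choice of approximate equilibria in all subgames by Lipschitz bonuses.

## 2 Preliminaries

The products $X^t=X_1\times\dots\times X_t$ carry the maximum metric $d$. For a point or a set $W$ in $Z$, we write $B(W,\rho)=\{z\in Z:d(z,W)<\rho\}$. The Banach space of bounded uniformly continuous real functions on a metric space $M$, with the sup-norm, is $BUC(M)$. Tuples of functions carry the maximum of the norms. A function on $X^t$ is also regarded as a function on $X^n$. We always assume:

**(A1)** each $K_t$ has nonempty closed values, and for every $\eta>0$ there is $\delta>0$ such that, if $h,h'\in H_{t-1}$ and $d(h,h')<\delta$, every point of $N(h)$ is at distance less than $\eta$ from some point of $N(h')$;

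**(A2)** $f_t\in BUC(X^n)$ for every $t$.

By (A1), each $H_t$ is closed in $X^t$, hence complete. Repeated use of (A1) also gives:

**(F)** for every $\eta>0$ there is $\delta>0$ such that, if $z\in Z$, $h'\in H_m$ and $d(z|m,h')<\delta$, then some play $z'$ extending $h'$ satisfies $d(z,z')<\eta$.

For a history $h$, let $E^\varepsilon_f(h)$ be the set of plays generated by the $\varepsilon$-equilibria of the subgame starting at $h$. Thus $E_f^\varepsilon(z)=\{z\}$ for $z\in Z$. The subgames starting at distinct points of $N(h)$ are disjoint, which gives the following recursion.

**(R)** A play $z$ extending $h\in H_{t-1}$ belongs to $E^\varepsilon_f(h)$ if and only if $z\in E^\varepsilon_f(z|t)$ and, for every $k\in N(h)$, there is $w\in E^\varepsilon_f(k)$ with $f_t(w)\le f_t(z)+\varepsilon$.

Since the payoffs are bounded, backward induction shows that $E^\varepsilon_f(h)\ne\emptyset$ for $\varepsilon>0$.

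For $h\in H_m$, let $O^\varepsilon_f(h)$ consist of the plays $z$ extending $h$ such that, for every $t>m$, some $w\in E^\varepsilon_f(z|t-1)$ has $w|t=z|t$. Then $E^\varepsilon_f(h)\subset O^\varepsilon_f(h)$, and both sets increase with $\varepsilon$. We omit $h$ when $h=\emptyset$. The solutions are the elements of $\bigcap_{\varepsilon>0}E^\varepsilon_f$, and $f$ is well-posed when $\operatorname{diam}O_f^\varepsilon\to0$ as $\varepsilon\downarrow0$. Directly from the definitions,
$$\|g-f\|\le r\quad\Longrightarrow\quad E^\varepsilon_g(h)\subset E^{\varepsilon+2r}_f(h),\qquad O^\varepsilon_g(h)\subset O^{\varepsilon+2r}_f(h).\tag{1}$$

**Remark 1** For (P), put $v(x)=\inf_{y\in Kx}\varphi(x,y)$ and $\bar v=\sup_X v$. By (R), every $(x,y)\in O^\varepsilon_f$ satisfies $\varphi(x,y)\le v(x)+\varepsilon$ and $v(x)\ge\bar v-2\varepsilon$. Conversely, a feasible pair with $\varphi(x,y)\le v(x)+\varepsilon$ and $v(x)\ge\bar v-\varepsilon$ lies in $E_f^{2\varepsilon}$. So our solutions and our well-posedness agree with those of [10, 5].

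**Lemma 1** *For every $\eta>0$ there is $\delta\in(0,\eta)$ such that, for all $\varepsilon\ge0$ and $0\le m\le n$:*

(a) *if $z,z'\in Z$, $d(z,z')<\delta$ and $z\in E^\varepsilon_f(z|m)$, then $z'\in E^{\varepsilon+\eta}_f(z'|m)$;*

(b) *if $h,h'\in H_m$ and $d(h,h')<\delta$, then $E^\varepsilon_f(h)\subset B(E_f^{\varepsilon+\eta}(h'),\eta)$;*

(c) *if $h,h'\in H_m$ and $d(h,h')<\delta$, then $O^\varepsilon_f(h)\subset B(O_f^{\varepsilon+\eta}(h'),\eta)$.*

**Proof** For each $m$, (b) follows from (a) and (F). We prove (a) by backward induction, the case $m=n$ being trivial. Suppose that (a) and (b) hold for $m=t$.

Choose $\gamma\in(0,\eta)$ so that $f_t$ differs by less than $\eta/2$ at points less than $\gamma$ apart. Let $\delta_1$ correspond to $\gamma$ in (a) and (b) for $m=t$, and let $\delta<\delta_1$ correspond to $\delta_1$ in (A1).

Let $z\in E^\varepsilon_f(z|t-1)$ and $d(z,z')<\delta$. Then $z'\in E_f^{\varepsilon+\gamma}(z'|t)$. Given $k'\in N(z'|t-1)$, take $k\in N(z|t-1)$ with $d(k,k')<\delta_1$, and then $w\in E^\varepsilon_f(k)$ with $f_t(w)\le f_t(z)+\varepsilon$. There is $w'\in E_f^{\varepsilon+\gamma}(k')$ with $d(w,w')<\gamma$, and so $f_t(w')\le f_t(z')+\varepsilon+\eta$. By (R), this proves (a) for $m=t-1$.

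For (c), let $\delta_1$ correspond to $\eta$ in (a). Let $\delta_2<\delta_1$ correspond to $\delta_1$ in (F), and let $\delta$ correspond to $\delta_2$ in (F). Given $z\in O_f^\varepsilon(h)$, choose $z'$ extending $h'$ with $d(z,z')<\delta_2$. For $t>m$ take $w\in E^\varepsilon_f(z|t-1)$ with $w|t=z|t$, and a play $w'$ extending $z'|t$ with $d(w,w')<\delta_1$. By (a), $w'\in E_f^{\varepsilon+\eta}(z'|t-1)$. Hence $z'\in O_f^{\varepsilon+\eta}(h')$. ∎

If $f$ is well-posed, the sets $O^\varepsilon_f$ shrink to a single play, by completeness. By Lemma 1(a) this play is a solution. It is the only solution, and every exact equilibrium generates it.

**Lemma 2** *Suppose that for every history $h$ and every $r>0$ there is $\varepsilon>0$ such that $E^\varepsilon_f(h)$ is covered by finitely many balls of radius $r$. Then $f$ has an exact equilibrium, and the solutions are precisely the plays of exact equilibria.*

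**Proof** Put $S(h)=\bigcap_{\varepsilon>0}E^\varepsilon_f(h)$. A sequence $z^j\in E^{1/j}_f(h)$ is totally bounded, so it has a cluster point, which lies in $S(h)$ by Lemma 1(a). Thus $S(h)\neq\emptyset$.

Let $h\in H_{t-1}$, $z\in S(h)$ and $k\in N(h)$. By (R), $z\in S(z|t)$, and there are $w^j\in E_f^{1/j}(k)$ with $f_t(w^j)\le f_t(z)+1/j$. A cluster point $w\in S(k)$ satisfies $f_t(w)\le f_t(z)$.

Now assign a play $z(h)\in S(h)$ to every history, starting with an arbitrary $z(\emptyset)\in S(\emptyset)$. For $h\in H_{t-1}$ and $k\in N(h)$, put $z(k)=z(h)$ if $k=z(h)|t$. Otherwise choose $z(k)\in S(k)$ with $f_t(z(k))\le f_t(z(h))$. The profile $\sigma(h)=z(h)|t$ has $z_\sigma(h)=z(h)$ for all $h$, so it is an exact equilibrium generating $z(\emptyset)$. Conversely, the play of an exact equilibrium is clearly a solution. ∎

## 3 Perturbations of multilevel problems

A bonus paid to one mover may affect the payoffs at other stages. To allow for this, fix numbers $c_{ts}$ with $c_{tt}=1$ and $|c_{ts}|\le1$, called the *coupling*. For $p=(p_1,\dots,p_n)\in BUC(X^n)^n$ define the perturbed game $f^p$ by
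$$f^p_t=f_t+\sum_{s=1}^n c_{ts}p_s .$$
The identity matrix describes $n$ different players. Players who move repeatedly are described by $c_{ts}=1$ when the stages $s,t$ belong to the same player and $c_{ts}=0$ otherwise. The choice $c_{ts}=(-1)^{s+t}$ preserves an alternating zero-sum game.

**Theorem 1** *Assume (A1)–(A2), and let $\varepsilon>0$ and $z^0\in E^\varepsilon_f$. Then there are functions $p_t\in BUC(X^t)$ with*
$$0\le p_t\le p_t(z^0)\le 2^{n-t+2}\varepsilon,\qquad t=1,\dots,n,$$
*such that $f^p$ is well-posed and its unique solution is $z^0$.*

The order of the estimate is optimal: by (1), a solution of a game within distance $r$ of $f$ lies in $E_f^\varepsilon$ for every $\varepsilon>2r$. In particular, the solutions of $f$ are exactly the plays which are unique solutions of well-posed games arbitrarily close to $f$.

The proof rests on two lemmas. In both, given $\varepsilon>0$, we write
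$$M_t=3\cdot2^{n-t}\varepsilon,\qquad\text{so that}\qquad M_t-\sum_{s>t}M_s=3\varepsilon .$$

**Lemma 3** *Let $0\le m\le n$, $0\le\varepsilon'<\varepsilon$ and $\rho>0$. Suppose that $W\subset Z$ meets $E_f^{\varepsilon'}(h)$ for every $h\in H_m$. Then there are Lipschitz functions $p_t:X^t\to[0,M_t]$, with $p_t=0$ for $t\le m$, such that*
$$E^\varepsilon_{f^p}(h)\subset B(W,\rho)\qquad\text{for every }h\in H_m .$$

**Proof** *Step 1: construction.* Starting from $W_m=W$, $\varepsilon_m=\varepsilon'$ and $\rho_m=\rho$, we construct for $t=m+1,\dots,n$ the function $p_t$, a set $W_t\subset Z$ and numbers $\varepsilon_t<\varepsilon$, $\rho_t>0$ such that
$$W_t\cap E_f^{\varepsilon_t}(k)\ne\emptyset\qquad\text{for all }k\in H_t.\tag{2}$$

Suppose that (2) holds for $t-1$. For each $h\in H_{t-1}$ choose $z^h\in W_{t-1}\cap E_f^{\varepsilon_{t-1}}(h)$. Put
$$\theta(h)=f_t(z^h),\qquad G_t=\{z^h|t:h\in H_{t-1}\},\qquad \kappa=\frac{\varepsilon-\varepsilon_{t-1}}4,\qquad\varepsilon_t=\varepsilon_{t-1}+\kappa .$$
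Choose $\alpha\in(0,\kappa)$ so that $f_t$ differs by less than $\kappa$ at points less than $\alpha$ apart.

There is $\beta\in(0,\alpha)$ such that, whenever $h,b\in H_{t-1}$, $d(h,b)<\beta$ and $k\in N(h)$,
$$\text{some } w\in E_f^{\varepsilon_t}(k)\text{ satisfies } f_t(w)\le\theta(b)+\varepsilon_{t-1}+\kappa.\tag{3}$$
Indeed, let $\delta$ correspond to $\alpha$ in Lemma 1, and let $\beta$ correspond to $\delta$ in (A1). Take $k'\in N(b)$ with $d(k,k')<\delta$. By (R) applied to $z^b$, some $w'\in E_f^{\varepsilon_{t-1}}(k')$ has $f_t(w')\le\theta(b)+\varepsilon_{t-1}$. Lemma 1(b) gives $w\in E_f^{\varepsilon_t}(k)$ with $d(w,w')<\alpha$, which proves (3).

Next choose $\eta_t>0$ with $3\eta_t<\min\{\beta,\rho_{t-1}\}$. Then choose $\rho_t\in(0,\eta_t)$ so that Lemma 1(b) holds with $\eta=\eta_t$ and $\delta=2\rho_t$. Define
$$p_t(k)=M_t\max\{0,\,1-d(k,G_t)/\rho_t\},\qquad k\in X^t .$$
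Finally, let $W_t=A_t\cup C_t$, where the set of *rewards* is
$$A_t=\bigcup_{b\in H_{t-1}}B(z^b,\eta_t),$$
and the set $C_t$ of *punishments* consists of the plays $w$ such that $d(w|t,G_t)\ge2\rho_t$ and
$$f_t(w)\le\theta(b)+\varepsilon_{t-1}+2\kappa\qquad\text{for all }b\in H_{t-1}\text{ with }d(b,w|t-1)<\beta .$$

We check (2). Let $k\in N(h)$ with $h\in H_{t-1}$. If $d(k,G_t)<2\rho_t$, then $d(k,z^b|t)<2\rho_t$ for some $b$. Since $z^b\in E_f^{\varepsilon_{t-1}}(z^b|t)$ and $\eta_t<\kappa$, Lemma 1(b) gives a play in $A_t\cap E_f^{\varepsilon_t}(k)$. If $d(k,G_t)\ge2\rho_t$, choose $b$ in the open $\beta$-ball of $H_{t-1}$ about $h$ so that $\theta(b)$ is within $\kappa$ of the infimum of $\theta$ on that ball. The play given by (3) then lies in $C_t$.

*Step 2: two observations.* Put $F=f^p$. From the definitions of $p_t$ and $C_t$,
$$p_t(k)>0,\ w\in C_t\quad\Longrightarrow\quad d(w|t,k)>\rho_t.\tag{4}$$
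If the plays $z,z'$ extend the same $h\in H_{t-1}$, then
$$p_t(z)=0,\quad p_t(z')=M_t,\quad f_t(z)\le f_t(z')+\varepsilon\quad\Longrightarrow\quad F_t(z')\ge F_t(z)+2\varepsilon.\tag{5}$$
This holds because $p_s(z)=p_s(z')$ for $s<t$, while $|p_s(z)-p_s(z')|\le M_s$ for $s>t$.

*Step 3: verification.* We show by backward induction on $t\ge m$ that
$$E^\varepsilon_F(k)\subset B(W_t,\rho_t)\qquad\text{for all }k\in H_t.\tag{6}$$
For $t=n$ this follows from (2), which says that $W_n=Z$. Suppose that (6) holds for some $t>m$, and use the notation of the $t$-th step of the construction.

Let $h\in H_{t-1}$ and let $z'\in E_F^\varepsilon(z^h|t)$ be arbitrary. Since $p_t(z')=M_t$, (4) and (6) give
$$z'\in B(A_t,\rho_t).\tag{7}$$
Hence $d(z',z^b)<2\eta_t$ for some $b\in H_{t-1}$. In particular $d(h,b)<2\eta_t$ and $\theta(b)<f_t(z')+\kappa$.

Let $z$ extend $h$ and satisfy $d(z,w)<\rho_t$ for some $w\in C_t$. By (4), $p_t(z)=0$. Also $d(b,w|t-1)<3\eta_t<\beta$, so
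$$f_t(z)<f_t(w)+\kappa\le\theta(b)+\varepsilon_{t-1}+3\kappa<f_t(z')+\varepsilon .$$
By (5), we have proved that
$$F_t(z')\ge F_t(z)+2\varepsilon\quad\text{for all }z'\in E_F^\varepsilon(z^h|t)\text{ and all }z\in B(C_t,\rho_t)\text{ extending }h.\tag{8}$$

By (R) and (8), no element of $E_F^\varepsilon(h)$ lies in $B(C_t,\rho_t)$. Therefore (6) yields
$$E^\varepsilon_F(h)\subset B(A_t,\rho_t)\subset B(W_{t-1},2\eta_t)\subset B(W_{t-1},\rho_{t-1}).$$
This is (6) for $t-1$. The case $t=m$ is the assertion of the lemma. ∎

When $W$ is a single play, the same construction gives more.

**Lemma 4** *Let $0\le\varepsilon'<\varepsilon$, $z^0\in E_f^{\varepsilon'}$ and $\rho,\gamma>0$. Then there are Lipschitz functions $p_t:X^t\to[0,M_t]$ with $p_t(z^0)=M_t$ such that*
$$O^\varepsilon_{f^p}\subset B(z^0,\rho)\qquad\text{and}\qquad z^0\in E^\gamma_{f^p}.$$

**Proof** We may assume that $\gamma\le\varepsilon$ and that every $f_t$ has oscillation at most $\gamma$ on $U:=B(z^0,\rho)$. Carry out the construction of Lemma 3 with $m=0$ and $W=\{z^0\}$, choosing $z^h=z^0$ whenever $h$ is an initial segment of $z^0$. This is allowed: inductively $z^0\in A_t\subset W_t$, and $z^0\in E_f^{\varepsilon'}(z^0|t)$. It gives $p_t(z^0)=M_t$. Put $F=f^p$.

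Call $h\in H_t$ *central* if every $w\in W_t$ with $d(w|t,h)<\rho_t$ satisfies $d(w,z^0)\le\rho-\rho_t$. The empty history is central. Since $W_n=Z$, every central play lies in $U$.

Let $h\in H_{t-1}$ be central, and let $w\in A_t$ satisfy $d(w|t-1,h)<\rho_t$. Then $d(w,z^b)<\eta_t$ for some $b$ with $d(b,h)<2\eta_t<\rho_{t-1}$. Since $z^b\in W_{t-1}$,
$$d(w,z^0)\le\eta_t+\rho-\rho_{t-1}\le\rho-\rho_t .$$
This estimate, together with (4), proves the first two of the following assertions about a central $h\in H_{t-1}$.

(i) Every play in $B(A_t,\rho_t)$ extending $h$ lies in $U$.

(ii) Every $k\in N(h)$ with $p_t(k)>0$ is central.

(iii) If $k\in N(h)$, $p_t(k)=0$, $z\in E_F^\varepsilon(k)$ and $z'\in E_F^\varepsilon(z^h|t)$, then $F_t(z')\ge F_t(z)+2\varepsilon$.

For (iii), use (8) if $z\in B(C_t,\rho_t)$. Otherwise (6), (7) and (i) give $z,z'\in U$, and (5) applies.

Let $z\in O^\varepsilon_F$ and suppose that $z|t-1$ is central. The history $z|t$ extends to a play in $E_F^\varepsilon(z|t-1)$, so (R) and (iii) force $p_t(z)>0$. By (ii), $z|t$ is central. By induction $z$ is central, and so $O^\varepsilon_F\subset U$.

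For a central history $h$, let $y(h)$ be the play obtained from $h$ by always passing from $b\in H_{s-1}$ to $z^b|s$. All bonuses collected after $h$ along $y(h)$ are maximal. By (ii), all the histories visited are central, so $y(h)\in U$. We claim that $y(h)\in E^\gamma_F(h)$, and argue by backward induction. The claim is trivial for plays.

Let $h\in H_{t-1}$ be central. By induction, $y(h)=y(z^h|t)\in E^\gamma_F(z^h|t)$. Let $k\in N(h)$.

If $p_t(k)>0$, then $k$ is central and $y(k)\in E_F^\gamma(k)$. The plays $y(k),y(h)\in U$ have the same bonuses except possibly the $t$-th, which is maximal at $y(h)$. Hence $F_t(y(k))\le F_t(y(h))+\gamma$.

If $p_t(k)=0$, then by (iii) every $z\in E_F^\gamma(k)$ satisfies $F_t(z)\le F_t(y(h))$.

Now (R) proves the claim. Since $y(\emptyset)=z^0$, the lemma follows. ∎

**Proof of Theorem 1** Put $\varepsilon_1=7\varepsilon/6$ and $\varepsilon_{j+1}=2^{-n-5}\varepsilon_j$, so that $\sum_j\varepsilon_j\le4\varepsilon/3$. Starting from $g^0=f$, apply Lemma 4 repeatedly. At the $j$-th step use the game $g^{j-1}$ and the parameters $\varepsilon_j$, $\rho=1/j$ and $\gamma=\varepsilon_{j+1}/2$. We obtain perturbations $p^j$ and games $g^j=(g^{j-1})^{p^j}$ with
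$$O^{\varepsilon_j}_{g^j}\subset B(z^0,1/j),\qquad z^0\in E^{\varepsilon_{j+1}/2}_{g^j}.$$
The second relation permits the next step.

The series $p=\sum_jp^j$ converges uniformly, and $0\le p_t\le p_t(z^0)\le2^{n-t+2}\varepsilon$. Moreover,
$$\|f^p-g^j\|\le3\cdot2^n\sum_{i>j}\varepsilon_i<\varepsilon_j/4 .$$
By (1), $O_{f^p}^{\varepsilon_j/2}\subset B(z^0,1/j)$ for every $j$. Thus $f^p$ is well-posed with solution $z^0$. ∎

## 4 Generic existence and well-posedness

Let $D=(D_1,\dots,D_n)$ be subsets of $\{1,\dots,n\}$. Denote by $\mathcal P_D$ the Banach space of all $p\in BUC(X^n)^n$ such that each $p_t$ depends only on the moves with indices in $D_t$.

A subset $\mathcal A$ of a Banach space is *porous* if there is $\lambda>0$ such that every ball of radius $r$ contains a ball of radius $\lambda r$ disjoint from $\mathcal A$. It is *$\sigma$-porous* if it is a countable union of porous sets. Such a set is meager.

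**Theorem 2** *Assume (A1)–(A2), and let $\{1,\dots,t\}\subset D_t$ for every $t$.*

(a) *The set of $p\in\mathcal P_D$ for which $f^p$ is not well-posed is $\sigma$-porous.*

(b) *If the spaces $X_t$ are separable, the set of $p\in\mathcal P_D$ for which $f^p$ has no exact equilibrium is $\sigma$-porous.*

*Hence, in the separable case, outside a $\sigma$-porous set the perturbed game has a pure subgame perfect equilibrium, and all such equilibria generate the same play.*

With the identity coupling and $D_t=\{1,\dots,n\}$, this is a statement about the space of all games with the given constraints.

**Proof** (a) Let $\mathcal U_j$ be the set of $p$ such that $\operatorname{diam}O^\varepsilon_{f^p}\le1/j$ for some $\varepsilon>0$. It is open by (1), and $\bigcap_j\mathcal U_j$ is the set of well-posed perturbations.

Fix $p$ and $r>0$, and put $g=f^p$ and $\varepsilon=r/(3\cdot2^n)$. Apply Lemma 4 to $g$, to any $z^0\in E_g^{\varepsilon/2}$, and to $\rho=1/(2j)$. We get $p'\in\mathcal P_D$ with $\|p'\|\le r/2$ and $\operatorname{diam}O^\varepsilon_{f^{p+p'}}\le1/j$. If $\|p''-p-p'\|<\varepsilon/(4n)$, then (1) gives $O^{\varepsilon/2}_{f^{p''}}\subset O^\varepsilon_{f^{p+p'}}$, so $p''\in\mathcal U_j$. The complement of $\mathcal U_j$ is therefore porous, with $\lambda=1/(12n2^n)$.

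(b) Let $\mathcal V_{m,j}$ be the set of $p$ for which there is $\varepsilon>0$ such that, for every $h\in H_m$, the set $E^\varepsilon_{f^p}(h)$ is covered by finitely many balls of radius $1/j$. It is open by (1). By Lemma 2, it suffices to show that its complement is porous.

Take $p,r,g,\varepsilon$ as in (a). Choose $0<\eta<\min\{\varepsilon/4,1/(2j)\}$, and let $\delta$ correspond to $\eta$ in Lemma 1 for the game $g$. We use the familiar device which produces point-finite uniform covers of separable spaces (cf. [14]). Let $(b_i)$ be a dense sequence in $H_m$, and choose $w^i\in E_g^{\varepsilon/4}(b_i)$. For $h\in H_m$, let $i(h)$ be the least $i$ with $d(h,b_i)<\delta$. By Lemma 1(b), there is $w(h)\in E_g^{\varepsilon/2}(h)$ with $d(w(h),w^{i(h)})<\eta$.

Apply Lemma 3 to $g$, with $W=\{w(h):h\in H_m\}$ and $\rho=\delta/2$. We obtain $p'\in\mathcal P_D$ with $\|p'\|\le r/2$.

Fix $h\in H_m$ and an index $l$ with $d(h,b_l)<\delta/2$. Every $z\in E^\varepsilon_{f^{p+p'}}(h)$ is at distance less than $\delta/2$ from some $w(h')$. Then $d(h,h')<\delta/2$, so $d(h',b_l)<\delta$ and $i(h')\le l$. Consequently,
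$$E^\varepsilon_{f^{p+p'}}(h)\subset\bigcup_{i\le l}B(w^i,1/j).$$
As in (a), the open ball of radius $\varepsilon/(4n)$ about $p+p'$ lies in $\mathcal V_{m,j}$. ∎

We turn to infinitely many stages. Let $X_t$ and $K_t$, $t\in\mathbb N$, satisfy (A1), and give $X^\infty=\prod_tX_t$ the complete metric
$$d_\infty(z,w)=\sup_t\min\{2^{-t},d(z_t,w_t)\}.$$
Plays are now the sequences all of whose initial segments are histories. They form a closed set. Let $I$ be a finite set of players, and let $\iota(t)\in I$ move at stage $t$. A game is an element $u\in BUC(X^\infty)^I$, with $f_t=u_{\iota(t)}$.

All the definitions, as well as (R) and (1), carry over. The payoffs are continuous at infinity, so exact equilibria are again the pure subgame perfect equilibria. The truncation argument below is in the spirit of [4].

**Theorem 3** *In this setting the well-posed games form a dense $G_\delta$-subset of $BUC(X^\infty)^I$. If all the spaces $X_t$ are separable, the well-posed games which have an exact equilibrium contain a dense $G_\delta$-subset.*

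**Proof** Games depending on finitely many coordinates are dense, as one sees by freezing the remaining coordinates. Suppose that $u'$ depends only on the first $n$ moves, and let $h\in H_m$ with $m\le n$. All moves after stage $n$ are optimal. Hence a play $z$ lies in $E^\varepsilon_{u'}(h)$, or in $O^\varepsilon_{u'}(h)$, exactly when $z|n$ lies in the corresponding set of the $n$-stage game.

Together with (1), this shows that $E_u^\varepsilon(h)\neq\emptyset$ for every $u$ and $\varepsilon>0$. It also extends Lemma 1(a) to $u$, for each fixed $m$: choose $u'$ with $\|u-u'\|<\eta/5$, apply the lemma to $u'$ with $\eta/5$, and use (1) before and after. Therefore a well-posed game has a unique solution, and the proof of Lemma 2 applies without change.

Define $\mathcal U_j$ and $\mathcal V_{m,j}$ in $BUC(X^\infty)^I$ as before. They are open by (1). To prove their density, approximate a given game by one depending on the first $n$ moves, where $n\ge m$ and $2^{-n}<1/j$. Apply the proof of Theorem 2 to this $n$-stage game, with $c_{ts}=1$ if $\iota(s)=\iota(t)$ and $c_{ts}=0$ otherwise. The resulting arbitrarily small perturbations define elements of $BUC(X^\infty)^I$. Since the later coordinates contribute less than $1/j$ to $d_\infty$, these elements lie in $\mathcal U_j$ or, in the separable case, in $\mathcal V_{m,j}$. Baire's theorem and Lemma 2 complete the proof. ∎

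## 5 Separable perturbations and their limits

We return to finitely many stages. In [5] each of the two perturbing functions depends on one move only. The next theorem determines how much of this economy survives in a longer hierarchy.

**Theorem 4** *For given $n$ and $D=(D_1,\dots,D_n)$, the following are equivalent.*

(a) *For all complete metric action spaces, all data satisfying (A1)–(A2) and every coupling, the $p$ for which $f^p$ is well-posed form a dense $G_\delta$-subset of $\mathcal P_D$.*

(b) *For every unconstrained game with polynomial payoffs, in which each $X_t$ is $[-1,1]$ or a point, and for the identity coupling, the $p$ for which $f^p$ has a unique solution are dense in $\mathcal P_D$.*

(c) *$1\in D_1$, and $\{2,\dots,t\}\subset D_t$ for $2\le t\le n$.*

**Proof** The implication (a)$\Rightarrow$(b) is immediate.

(c)$\Rightarrow$(a). For $n=1$ this follows from Theorem 2, so let $n\ge2$. We must show that the open set $\mathcal U_j$ is dense. Replacing $f$ by a perturbation of itself, it suffices to find, for a given $r>0$, some $p\in\mathcal U_j$ with $\|p\|\le r$. For $\lambda>0$ put
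$$\Phi(\lambda)=\sup\{f_1(z):z\in E_f^\lambda(x),\ x\in H_1\}.$$
This function is bounded and nondecreasing, so it has a limit as $\lambda\downarrow0$. With $L=3\cdot2^n$, choose $\varepsilon>0$ such that
$$L\varepsilon<r/2,\qquad\Phi(L\varepsilon)<\Phi(\varepsilon/2)+r/4 .$$
There are $x^0\in H_1$ and $z^0\in E_f^{\varepsilon/2}(x^0)$ with $f_1(z^0)>\Phi(L\varepsilon)-r/4$. Choose $0<\rho\le1/(4j)$ so that $f_1>f_1(z^0)-r/4$ on $B(z^0,\rho)$.

Apply Lemma 4 to the $(n-1)$-stage game obtained by fixing the first move at $x^0$. It gives Lipschitz functions $p_t(x_2,\dots,x_t)$ with values in $[0,M_t]$, $t\ge2$, such that the game $g=f^{(0,p_2,\dots,p_n)}$ satisfies
$$O^\varepsilon_g(x^0)\subset B(z^0,\rho).$$
Put $\Sigma=\sum_{t\ge2}M_t$. Then $\|g-f\|\le\Sigma$ and $\varepsilon+2\Sigma\le L\varepsilon$. By Lemma 1(c) for $g$, there is $\delta>0$ such that
$$O_g^{\varepsilon/2}(x)\subset B(z^0,2\rho)\qquad\text{for all }x\in H_1\text{ with }d(x,x^0)<\delta.\tag{9}$$

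Set $p_1(x)=r\max\{0,1-d(x,x^0)/\delta\}$ and $F=f^p$. Then $p\in\mathcal P_D$ and $\|p\|\le r$. Since $p_1$ is constant after the first move, $F$ and $g$ have the same sets $E^\lambda(x)$ and $O^\lambda(x)$ for $x\in H_1$.

Let $d(x,x^0)\ge\delta$, $z\in E_F^{\varepsilon/2}(x)$ and $z'\in E_F^{\varepsilon/2}(x^0)$. By (1), $z\in E_f^{L\varepsilon}(x)$. Since $z'\in B(z^0,\rho)$, we get $f_1(z)\le\Phi(L\varepsilon)<f_1(z')+r/2$. Therefore
$$F_1(z')-F_1(z)>r/2-\Sigma>\varepsilon/2 .$$
By (R), $z\notin E_F^{\varepsilon/2}$. Thus every play in $O_F^{\varepsilon/2}$ begins at distance less than $\delta$ from $x^0$. By (9) it lies in $B(z^0,2\rho)$, and so $p\in\mathcal U_j$.

(b)$\Rightarrow$(c). Suppose that $t\notin D_t$ for some $t$. Take $f=0$, $X_t=[-1,1]$, and let all the other spaces be points. Then every play is a solution of every perturbed game, so (b) fails.

It remains to treat the case $s\notin D_t$ with $2\le s<t$. Let $X_1=X_s=X_t=[-1,1]$, let the other spaces be points, and denote the three moves by $x,y,u$. Put
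$$f_1=-y^2,\qquad f_s=yu,\qquad f_t=u^2+xu,$$
and let the other payoffs vanish. We show that $F=f^p$ has two different solutions whenever $p\in\mathcal P_D$ and $\|p\|\le1/20$.

The function $F_t$ does not depend on $y$. Let $T(x)$ be the set of its maximizers in $u$. Each $u\in T(x)$ satisfies $u^2+xu\ge1+|x|-1/10$. Hence $|u|\ge9/10$, and also $T(1)\subset(0,1]$ and $T(-1)\subset[-1,0)$. The sets of $x$ for which $T(x)$ contains a positive, respectively a negative, number are nonempty and closed, and they cover $[-1,1]$. By connectedness there is $x^*$ such that $T(x^*)$ contains points $u_-<0<u_+$.

Let $\Gamma$ be the set of $(x,y,u)$ such that $u\in T(x)$ and $y$ maximizes $F_s(x,\cdot,u)$. It is compact and projects onto $X_1$. Each of its points lies in $E^0_F(x)$, because the last player may answer every $y$ by $u$. On $\Gamma$ we have $yu\ge|u|-1/10\ge4/5$. Thus $|y|\ge4/5$ and $F_1<-1/2$ on $\Gamma$. By (R), a maximizer of $F_1$ on $\Gamma$ belongs to $E^0_F$.

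Alternatively, after $x^*$ let the last player answer $y>0$ by $u_-$ and $y<0$ by $u_+$. Let her answer $y=0$ by whichever of the two is better for the middle player. The middle player's resulting payoff is upper semicontinuous, so it has a maximizer $y^*$. Comparison with $y=0$ gives $-\frac9{10}|y^*|+\frac1{20}\ge-\frac1{20}$, that is, $|y^*|\le1/9$. The resulting play lies in $E_F^0(x^*)$ and has $F_1>-1/10$. Using the plays of $\Gamma$ after all other first moves, we see from (R) that it also belongs to $E_F^0$. Hence (b) fails. ∎

Thus, for three different players, perturbations of the form $p_1(x_1),p_2(x_2),p_3(x_3)$ need not give uniqueness even densely. For two levels, separable perturbations suffice.

**Corollary 1** *Let $X,Y$ be complete metric spaces, let $K:X\rightrightarrows Y$ satisfy (A1), and let $\varphi,\psi\in BUC(X\times Y)$. For all $(q,p)$ in a dense $G_\delta$-subset of $BUC(X)\times BUC(Y)$ the following hold.*

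(a) *The supinf problem for $\varphi(x,y)+q(x)+p(y)$ is well-posed.*

(b) *Suppose also that $K$ has compact values, and let $T_px$ be the set of minimizers of $\psi(x,\cdot)+p$ on $Kx$. Then the weak and the strong Stackelberg problems (see [13])*
$$\sup_{x\in X}\ \min_{y\in T_px}\{\varphi(x,y)+q(x)\},\qquad\sup_{x\in X}\ \max_{y\in T_px}\{\varphi(x,y)+q(x)\}$$
*have the same value and the same unique solution $(x_0,y_0)$, and $T_px_0=\{y_0\}$.*

**Proof** For (a), apply Theorem 4 with $f_1=-f_2=\varphi$, $c_{12}=c_{21}=-1$, $p_1=q$ and $p_2=-p$, and use Remark 1.

For (b), apply Theorem 4 with $f_1=\varphi$, $f_2=-\psi$, the identity coupling, $p_1=q$ and $p_2=-p$. Let $F$ be a well-posed perturbed game with solution $(x_0,y_0)$, and let $v_-\le v_+$ be the two values. By (R), every pair with $y\in T_px$ and $F_1(x,y)\ge v_--\varepsilon$ lies in $E_F^\varepsilon$. Hence the approximate solutions of both problems converge to $(x_0,y_0)$, and $v_-=v_+=F_1(x_0,y_0)$.

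For $y\in T_px_0$, the pair $(x_0,y)$ lies in $O_F^\varepsilon$ for every $\varepsilon>0$. So $T_px_0=\{y_0\}$, and $(x_0,y_0)$ solves both problems. Any solution of either problem lies in every $E^\varepsilon_F$, which gives uniqueness. Finally, intersect the two dense $G_\delta$-sets. ∎

Part (a) replaces the compactness of the sets $Kx$, required in [6, Theorem 3.3], by boundedness and uniform continuity of the data. Our last example shows that continuity alone is not enough, even for generic existence.

**Example 1** Let $X=[0,1]^{\mathbb N}$ be the Hilbert cube, let $Y=\{0,1,2,\dots\}$ carry the discrete metric, and let $Kx=Y$. Define
$$\varphi(x,0)=1/2,\qquad\varphi(x,m)=x_m\quad(m\ge1).$$
The function $\varphi$ is bounded and continuous. By [5, Theorem 2], the pairs $(q,p)\in C(X)\times\ell_\infty(Y)$ for which the supinf problem for $\varphi+q+p$ has a solution are dense. *These pairs are nevertheless meager in the ball $\|(q,p)\|<1/10$.*

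It suffices to show, for each $l\in Y$, that the pairs having a solution of the form $(x,l)$ are nowhere dense in this ball. Fix $(q,p)$ in the ball and $0<r<1/10$. The function
$$v_p(x)=\inf_{m\in Y}\{\varphi(x,m)+p(m)\}$$
is upper semicontinuous, so $v_p+q$ attains its maximum $V$ at some $x^0$. Put $\mu=v_p(x^0)$. Taking $m=0$ gives $\mu<3/5$, and comparison with the point $(1,1,\dots)$ gives $\mu>1/5$.

For $m>l$, let $x^1$ be obtained from $x^0$ by replacing the $m$-th coordinate with $\mu-r-p(m)\in[0,1]$. Fix $m$ so large that $q(x^1)>q(x^0)-r$. Then $v_p(x^1)=\mu-r$, and $x^1$ belongs to the open set
$$U=\{x\in X:x_m+p(m)<\varphi(x,l)+p(l)-r/2\}.$$
Choose a continuous $\chi:X\to[0,1]$ with $\chi(x^1)=1$ and $\chi=0$ outside $U$.

Let $(q',p')$ be at distance less than $r/4$ from $(q+4r\chi,p)$. Then $v_{p'}+q'$ exceeds $V+3r/2$ at $x^1$ and is less than $V+r/2$ outside $U$. So all its maximizers lie in $U$. On $U$ we have $x_m+p'(m)<\varphi(x,l)+p'(l)$, so $l$ is not a best reply there. Hence the problem for $(q',p')$ has no solution of the form $(x,l)$. Since $r$ can be taken arbitrarily small, the assertion follows.
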